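\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Supp}{\operatorname{Supp}}

\begin{document}

\title{When Does the ETE Reassignment Preserve Ordinal Efficiency?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

The ETE reassignment of Okumura (2025) achieves equal treatment of equals by
shuffling bundles among equals, and it can destroy ordinal efficiency. For
strict preferences over bundles, we give three characterizations of when it
does not. In the first two, a constraint is fixed, the population is
arbitrary, and objects with simple capacities may be added. First, the
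reassignment preserves the ordinal efficiency of all lotteries if and only if
the constraint is M$^{\natural}$-convex. Second, under an upper-bound
constraint, it preserves the efficiency of all serial dictatorship outcomes
if and only if the constraint has no \emph{hidden slack}. This strictly
weaker condition holds for every system of overlapping maximum quotas. Third,
a priority list works for all upper bounds and all preferences if and only if
it does not interleave two non-singleton groups of equals. With simple
capacities, every list works if nobody demands two copies of an object,
whereas one such agent makes it coNP-complete to decide whether a given list
works.

\newpage

\section{Introduction}

This paper asks when equal treatment of equals (ETE) can be imposed on an
efficient assignment at no cost in efficiency. A designer who has found an
efficient assignment has an obvious way to treat equals equally: she shuffles
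their bundles uniformly at random. Okumura (2025) calls the result the ETE
reassignment and studies it under multi-unit demand and general constraints.

The shuffle leaves the holdings of every group unchanged, yet it can destroy
ordinal efficiency (OE). If one of two equals holds a seat, the shuffle gives
each of them a half chance. They are then equally well served by two seats
half of the time and none otherwise, and this flexibility may allow someone
else to gain. Okumura (2025) gives examples of the failure and three
sufficient conditions that exclude it. The first is unit demand with simple
capacities. The second is that the initial assignment minimizes the sum of
ranks. The third, for upper-bound constraints, is that it comes from a serial
dictatorship in which equals choose consecutively.

The third condition gives a fast method for general upper bounds, but it is
costly in terms of fairness: an entire group is served before any member of
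the next one. It is therefore natural to ask exactly which constraints, and
which priority lists, make the reassignment safe. We give three answers.

First, we start from an arbitrary OE assignment. We fix the constraint of an
institution, and allow any population and any additional objects with simple
capacities. Theorem 1 shows that OE is always preserved if and only if the
constraint is M$^{\natural}$-convex. The constraint may be any finite set of
distributions, so lower bounds are allowed. For every other constraint, OE
can be lost with only two pairs of equals, none of whom wants anything that
the constrained institution offers. For upper bounds, the loss occurs even
for a pure assignment once two institutions have the constraint.

Second, we start from a serial dictatorship with an arbitrary priority list,
under an upper bound. Here the boundary is different. We say that a
constraint has \emph{hidden slack} if, at some feasible distribution, one more
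bundle does not fit, but a lottery can add a fraction of it while keeping
everything else unchanged in expectation. Theorem 2 shows, for the same range
of markets, that every list is safe if and only if there is no hidden slack.
Maximum quotas have no hidden slack however they overlap, whereas the
scholarship budget in Okumura (2025) has some.

Third, we fix the priority list and vary the upper bound and the preferences.
Theorem 3 shows that the list is always safe if and only if no two
non-singleton groups are interleaved. Thus, the consecutive equals condition
is necessary, except that agents without equals may be placed anywhere.

These results have two further implications. Under an upper bound without
hidden slack, the groups can take turns. The resulting lottery is exactly
feasible and exactly OE, and, among agents whom the constraint treats alike,
envy toward a member of a group of size $n$ is at most $1/n$. On the other
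hand, under simple capacities, a single agent who demands two copies of one
object makes it coNP-complete to decide whether the reassignment of a serial
dictatorship outcome is OE.

\section{Related Literature}

The closest work is Okumura (2025). Theorem 1 extends his Proposition 3 to
its maximal domain, and Theorems 2 and 3 determine when the hypothesis on the
list in his Theorem 2 is needed. The sufficiency proof of Theorem 3 refines
his counting argument. Okumura (2026) shows that, in school choice, the
reassignment of a constrained efficient stable matching is undominated among
ex ante stable lotteries, but may be dominated by an ex post stable one. In
his counterexample, which he attributes to Minoru Kitahara, two pairs of
equals shift seats across realizations. Our constructions use pairs of equals
in a similar role. Neither paper gives a necessary condition for the
preservation of OE.

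Bogomolnaia and Moulin (2001) introduce OE. Budish et al. (2013) and
Fujishige et al. (2018) extend their analysis to bihierarchical and
polymatroid constraints, under which fractional assignments can be
implemented as lotteries. The sufficiency part of Theorem 1 rests on the same
kind of implementability, and our main contribution there is the converse.

Kamada and Kojima (2024) and Imamura and Kawase (2024, 2025) establish
maximal domains of constraints for deterministic matching, and we follow this
literature in letting a general constraint coexist with simple capacities. In
particular, Imamura and Kawase (2024) show that matroids are needed for serial
dictatorships to produce all efficient matchings. Our two boundaries reflect
the resulting gap between these two sets of assignments. The use of edge
directions in Theorem 1 is inspired by the theory of equilibrium with
indivisible goods (Danilov et al., 2001; Baldwin and Klemperer, 2019).

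Nguyen et al. (2016) obtain OE and envy-free assignments of bundles by
allowing bounded violations of capacities. Nguyen et al. (2025) characterize
OE assignments of bundles through prices and observe that serial dictatorship
is OE in their framework. For simple capacities and bundles without repeated
objects, the sufficiency part of Theorem 2 is essentially this price argument
combined with our Lemma 1. Theorem 2 identifies the exact class of upper
bounds for which the conclusion holds. Like Balbuzanov (2022), we work with
nonnegative inequalities that are valid for the convex hull of the feasible
set. Finally, the list in Corollary 3 is the weighted picking sequence of
Chakraborty et al. (2021), with groups in place of agents.

\section{Model}

Let $A$ be a finite set of agents and $X$ a finite set of \textbf{bundles},
including the empty bundle $\mathbf{0}$. Each agent $a$ has a strict
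preference order $\succ_a$ over $X$ and a \textbf{type} $t(a)$ in a finite
set $T$. The type records the characteristics that matter for feasibility. A
\textbf{slot} is an element of $E=T\times(X\setminus\{\mathbf{0}\})$. We
write $\chi_i$ for the $i$th unit vector and $|z|$ for the sum of the
coordinates of a nonnegative vector $z$.

A \textbf{pure assignment} is $y=(y_a)_{a\in A}\in X^A$. Its
\textbf{distribution} $d(y)\in\mathbb{Z}_+^E$ counts, for each slot $(t,x)$,
the agents of type $t$ who receive $x$. A \textbf{constraint} is a non-empty
finite set $D\subseteq\mathbb{Z}_+^E$, and $y$ is \textbf{feasible} if
$d(y)\in D$. The set $Y$ of feasible pure assignments is assumed to be
non-empty. We call $D$ an \textbf{upper bound} if $d\in D$,
$d'\in\mathbb{Z}_+^E$ and $d'\leq d$ imply $d'\in D$. For example, under
\textbf{simple capacities}, there is one type, bundles are vectors in
$\mathbb{Z}_+^O$ for a set $O$ of objects, and
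$D=\{d\mid\sum_x d_x\,x\leq q\}$ for some $q\in\mathbb{Z}_+^O$.

The agents are partitioned into \textbf{groups of equals} $A_1,\dots,A_N$,
which always satisfy the following conditions.

\begin{description}
\item[Assumption 1] Members of a group have the same preference order.

\item[Assumption 2] Members of a group have the same type.
\end{description}

Every problem in Okumura (2025) has this form: take the groups as types and
let $D=\{d(y)\mid y\in Y\}$. His general upper bounds constraint then makes
$D$ an upper bound.

An \textbf{assignment} is a lottery $\sigma$ over $Y$, with support
$\Supp(\sigma)$, and $\sigma^y$ is the lottery concentrated on $y$. A
\textbf{fractional assignment} $P=(P_a)_{a\in A}$ is any list of probability
distributions on $X$, and we let $d(P)_{(t,x)}=\sum_{a:t(a)=t}P_a(x)$. The
marginals of $\sigma$ form a fractional assignment $P^\sigma$, and
$d(P^\sigma)$ belongs to the convex hull $\conv D$.

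An \textbf{upper contour set} of $a$ is a set $\{x'\mid x'\succsim_a x\}$. We
say that $Q$ \textbf{weakly dominates} $P$ if $Q_a(Z)\geq P_a(Z)$ for every
$a$ and every upper contour set $Z$ of $a$. It \textbf{dominates} $P$ if, in
addition, $Q\neq P$. Assignments are compared through their marginals, and an
assignment is \textbf{ordinally efficient (OE)} if no assignment dominates
it. In particular, $\sigma^y$ is OE exactly when $y$ is (Pareto) efficient.

The \textbf{ETE reassignment} $\epsilon(\sigma)$ draws $y$ from $\sigma$ and
then permutes the bundles within each group uniformly at random. It is
feasible by Assumption 2, and
\begin{equation}
P_a^{\epsilon(\sigma)}=\frac{1}{|A_n|}\sum_{b\in A_n}P_b^{\sigma}
\quad\text{for all }a\in A_n  \label{avg}
\end{equation}
(Okumura, 2025, Lemma 1). Hence it satisfies \textbf{ETE}; that is, equals
have the same marginals.

When we specify a preference order, we list only the \textbf{acceptable}
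bundles, those preferred to $\mathbf{0}$, from best to worst. The others
follow $\mathbf{0}$ in a fixed common order.

\subsubsection*{Example 1}

Let $k\geq1$, and consider two objects with simple capacities $q=(k+1,2)$.
Group $A_1$ has at least $k+1$ members, group $A_2$ has at least two, and
their preferences are
\begin{equation*}
A_1:\ (1,0),\qquad A_2:\ (1,1),\ (0,2).
\end{equation*}
Let $y$ give $(1,0)$ to $k$ members of $A_1$, $(1,1)$ to one member of $A_2$,
and nothing to the others. The recipients have their first choices and no
further acceptable bundle fits, so $y$ is efficient.

Now toss a fair coin. On heads, give $(1,0)$ to $k-1$ members of $A_1$ and
$(1,1)$ to two members of $A_2$. On tails, give $(1,0)$ to $k+1$ members of
$A_1$ and $(0,2)$ to one member of $A_2$. Recipients are chosen uniformly
within groups. Both outcomes are feasible. Everybody receives her first
choice as often as under $\epsilon(\sigma^y)$, and the members of $A_2$
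sometimes receive $(0,2)$ instead of nothing. Thus, $\epsilon(\sigma^y)$ is
not OE.\newline

The next lemma converts any improvement on $\epsilon(\sigma)$ into a
fractional improvement on $\sigma$.

\begin{lemma}
If $\epsilon(\sigma)$ is not OE, then some fractional assignment $Q$ with
$d(Q)\in\conv D$ dominates $P^\sigma$.
\end{lemma}

\textbf{Proof.} Let $\tau$ dominate $\epsilon(\sigma)$, and let $\bar P_n$ be
the distribution in (\ref{avg}), regarded as a row vector. For $a\in A_n$,
couple $\bar P_n$ and $P_a^\tau$ by their quantiles. This gives a stochastic
matrix $K_a$ such that $\bar P_nK_a=P_a^\tau$, and $K_a(x,x')>0$ only if
$x'\succsim_a x$. Let $\bar K_n$ be the average of $K_a$ over $A_n$, and let
$Q_a=P_a^\sigma\bar K_n$ for $a\in A_n$. By Assumption 1, $Q$ weakly
dominates $P^\sigma$. Moreover,
\begin{equation*}
\sum_{a\in A_n}Q_a=|A_n|\,\bar P_n\bar K_n=\sum_{a\in A_n}P_a^\tau ,
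\end{equation*}
so $d(Q)=d(P^\tau)\in\conv D$ by Assumption 2. If $Q=P^\sigma$, then the
distributions $P_a^\tau$, $a\in A_n$, average to $\bar P_n$ for every $n$.
Since each of them weakly dominates $\bar P_n$, they all equal $\bar P_n$.
This contradicts the choice of $\tau$. \textbf{Q.E.D.}\newline

An institution typically fixes its constraint without knowing who will apply
or what else will be available. We therefore evaluate a constraint $D$ across
the following problems. A \textbf{$D$-market} has one or more
\textbf{institutions}, each with its own copy of $X\setminus\{\mathbf{0}\}$,
and finitely many (possibly no) \textbf{ordinary objects}. Each agent
receives one bundle of one institution, one ordinary object, or nothing. A
pure assignment is feasible if its distribution at each institution belongs
to $D$ and each ordinary object $e$ goes to at most $q_e\in\mathbb{Z}_+$
agents. The agents, their types in $T$, their preferences and their groups
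are arbitrary, subject to Assumptions 1 and 2. A $D$-market is itself an
instance of the model. Its constraint $\hat D$ is a product of copies of $D$
and of the sets $\{z\in\mathbb{Z}_+^T\mid |z|\leq q_e\}$.

For a slot $i=(t,x)$, an \textbf{$i$-agent} is an agent of type $t$, and we
say that she \textit{receives $i$} when she receives $x$. In our
constructions, agents whose types are not specified share an arbitrary type,
and agents whose groups are not specified form singleton groups.

\section{Preservation of Ordinal Efficiency}

\subsection{Arbitrary efficient assignments}

A non-empty set $D$ of integer vectors is \textbf{M$^\natural$-convex} if,
for all $u,v\in D$ and all $i$ with $u_i>v_i$, either
\begin{equation*}
u-\chi_i\in D\quad\text{and}\quad v+\chi_i\in D,
\end{equation*}
or there is $j$ with $u_j<v_j$ such that
\begin{equation*}
u-\chi_i+\chi_j\in D\quad\text{and}\quad v+\chi_i-\chi_j\in D.
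\end{equation*}
These are the sets of integer points of integral generalized polymatroids.
Boxes and nested minimum and maximum quotas are examples, and products of
M$^\natural$-convex sets are M$^\natural$-convex. We identify subsets of a
finite set with their incidence vectors, and use three standard
facts.\footnote{The cited versions of Facts 1 and 2 concern M-convex sets and
base polyhedra. The versions here follow by appending a coordinate equal to
minus the sum of the others.}

\begin{description}
\item[Fact 1] If $D$ and $D'$ are M$^\natural$-convex, then
$\conv(D\cap D')=\conv D\cap\conv D'$. This is a form of Edmonds'
intersection theorem; see Murota (2003, Ch.~4).

\item[Fact 2] A non-empty set of $0$--$1$ vectors is M$^\natural$-convex if
every edge of its convex hull is parallel to some $\chi_g$ or
$\chi_g-\chi_h$. This is a form of Tomizawa's theorem; see Fujishige (2005).

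\item[Fact 3] The independent sets of a matroid form an M$^\natural$-convex
set; see Murota (2003, Ch.~4).
\end{description}

To pass between slots and individuals, consider a finite set $G$ and a map
$\phi:G\rightarrow E$. For $p\in\mathbb{R}^G$, let
$\Phi(p)=\sum_{g\in G}p_g\chi_{\phi(g)}$, and let
\begin{equation*}
\mathcal{F}=\{F\subseteq G\mid\Phi(F)\in D\}.
\end{equation*}
We call $\phi$ \textbf{ample} if $|\phi^{-1}(i)|\geq d_i$ for all $d\in D$
and $i\in E$.

\begin{lemma}
(a) If $D$ is M$^\natural$-convex and $\mathcal{F}\neq\emptyset$, then
$\mathcal{F}$ is M$^\natural$-convex, and $\conv\mathcal{F}$ contains every
$p\in[0,1]^G$ with $\Phi(p)\in\conv D$. (b) If $\phi$ is ample and
$\mathcal{F}$ is M$^\natural$-convex, then so is $D$.
\end{lemma}

\textbf{Proof.} (a) Let $U,V\in\mathcal{F}$, $g\in U\setminus V$ and
$i=\phi(g)$. If some $h\in V\setminus U$ has $\phi(h)=i$, then exchanging $g$
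and $h$ changes neither $\Phi(U)$ nor $\Phi(V)$. Otherwise,
$\Phi(U)_i>\Phi(V)_i$, and we apply the exchange property of $D$. Either $g$
can be moved from $U$ to $V$, or we obtain a slot $j$ with
$\Phi(U)_j<\Phi(V)_j$. In the latter case, some $h\in V\setminus U$ has
$\phi(h)=j$, and $g$ can be exchanged with $h$. Hence $\mathcal{F}$ is
M$^\natural$-convex.

Next, let $w=\Phi(p)\in\conv D$. By Fact 1 applied to $D$ and a box, $w$ is
the mean of a random vector $z\in D$ with
$\lfloor w_i\rfloor\leq z_i\leq\lceil w_i\rceil$ for all $i$. For each $i$,
place half-open intervals of lengths $p_g$, $g\in\phi^{-1}(i)$, end to end.
Let $F_i$ consist of those $g$ whose intervals meet $\xi+\mathbb{Z}$, where
$\xi$ is uniform on $[0,1)$. Then $\Pr(g\in F_i)=p_g$, and $|F_i|$ lies in
$\{\lfloor w_i\rfloor,\lceil w_i\rceil\}$ and has mean $w_i$. Thus, $|F_i|$
and $z_i$ have the same distribution. Draw $z$, and then draw each $F_i$
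conditionally on $|F_i|=z_i$. The union of the sets $F_i$ belongs to
$\mathcal{F}$ and has mean $p$.

(b) Let $u,v\in D$ and $u_i>v_i$. Order each $\phi^{-1}(k)$, and let $U$ and
$V$ consist of its first $u_k$ and first $v_k$ elements, respectively, over
all $k\in E$. Some $g\in U\setminus V$ has $\phi(g)=i$, and every
$h\in V\setminus U$ satisfies $u_{\phi(h)}<v_{\phi(h)}$. Therefore, the
exchange property for $U$, $V$ and $g$ gives the one for $u$, $v$ and $i$.
\textbf{Q.E.D.}\newline

For upper bounds, we also use the familiar local form of the matroid
augmentation axiom.

\begin{lemma}
If an upper bound $D$ is not M$^\natural$-convex, then there are $d\in D$ and
slots $i,i',j$, possibly with $i=i'$, such that
\begin{equation}
d+\chi_i+\chi_{i'},\ d+\chi_j\in D\quad\text{and}\quad
d+\chi_j+\chi_i,\ d+\chi_j+\chi_{i'}\notin D.  \label{local}
\end{equation}
\end{lemma}

\textbf{Proof.} Take an ample $\phi$. The family $\mathcal{F}$ is closed
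under taking subsets, and it is not a matroid by Lemma 2(b) and Fact 3. Hence
there are $U,V\in\mathcal{F}$ with $|U|>|V|$ such that no element of
$U\setminus V$ can be added to $V$. Choose them with $|V\setminus U|$
minimal. Since $V$ cannot be a subset of $U$, there is $h\in V\setminus U$.
Let $W=V\setminus\{h\}$. By minimality, some $g\in U\setminus W$ can be added
to $W$, and then another $g'\in U\setminus W$ can be added to $W\cup\{g\}$.
Both belong to $U\setminus V$. Take $d=\Phi(W)$, $i=\phi(g)$, $i'=\phi(g')$
and $j=\phi(h)$. \textbf{Q.E.D.}\newline

We call a $D$-market \textbf{basic} if it has two ordinary objects and all
its groups are singletons except for two pairs.

\begin{theorem}
For any constraint $D$, the following are equivalent.

\begin{description}
\item[(i)] $D$ is M$^\natural$-convex.

\item[(ii)] In every $D$-market, $\epsilon(\sigma)$ is OE whenever $\sigma$
is OE.

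\item[(iii)] In every basic $D$-market with one institution,
$\epsilon(\sigma)$ is OE whenever $\sigma$ is OE.
\end{description}

\noindent If $D$ is an upper bound, they are also equivalent to the following.

\begin{description}
\item[(iv)] In every basic $D$-market with two institutions,
$\epsilon(\sigma^y)$ is OE whenever $y$ is efficient.
\end{description}
\end{theorem}

\textbf{Proof.} Clearly, (ii) implies (iii) and (iv).

First, we show that (i) implies (ii). Consider a $D$-market. Its constraint
$\hat D$ is M$^\natural$-convex. Let $G$ be the set of pairs $(a,x)$ of an
agent and a non-empty bundle of this market, let $\phi(a,x)=(t(a),x)$, and
define $\mathcal{F}$ from $\hat D$. Let $\mathcal{F}'$ be the matroid of
subsets of $G$ with at most one pair for each agent. Then $Y$ is identified
with $\mathcal{F}\cap\mathcal{F}'$. Suppose that $\epsilon(\sigma)$ is not
OE, and take $Q$ from Lemma 1. The vector $(Q_a(x))_{(a,x)\in G}$ belongs to
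$\conv\mathcal{F}'$, and it belongs to $\conv\mathcal{F}$ by Lemma 2(a). By
Fact 1, $Q=P^\tau$ for some assignment $\tau$. Thus, $\sigma$ is not OE.

\medskip
Second, we show that (iii) implies (i). Suppose that $D$ is not
M$^\natural$-convex. Take an ample $\phi:G\rightarrow E$, and regard each
$a\in G$ as a $\phi(a)$-agent. By Lemma 2(b) and Fact 2, $\conv\mathcal{F}$
has an edge whose endpoints $U$ and $V$ satisfy $|U\setminus V|\geq2$. Fix
distinct $g,g'\in U\setminus V$. Since an edge is a face, there is
$\lambda\in\mathbb{R}^G$ such that, after scaling,
\begin{equation}
\lambda(U)=\lambda(V)>\lambda(F)+6\quad\text{for all }
F\in\mathcal{F}\setminus\{U,V\},  \label{gap}
\end{equation}
where $\lambda(F)=\sum_{a\in F}\lambda_a$.

Add ordinary objects $e$ and $e'$, each with capacity two, and six agents
$r,r',b_1,b_2,b_1',b_2'$. The pairs of equals are $\{b_1,b_2\}$ and
$\{b_1',b_2'\}$. We define the preferences through auxiliary utilities. Each
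$a\in G\setminus\{g\}$ obtains $\lambda_a$ from receiving $\phi(a)$, and $g$
obtains $\lambda_g+6$ from receiving $\phi(g)$. The utilities of the ordinary
objects are
\begin{equation*}
\begin{array}{c|cccccccc}
 & g & g' & r & r' & b_1 & b_2 & b_1' & b_2' \\ \hline
e & 6 & 7 & 2 & \cdot & 8 & 1 & \cdot & \cdot \\
e' & 5 & \cdot & 3 & 4 & \cdot & \cdot & 8 & 1
\end{array}
\end{equation*}
The utility of $\mathbf{0}$ is zero, and every unspecified utility is $-L$
for a large number $L$. Agents rank bundles by utility, and ties are broken
by a fixed common order. The two members of each pair then have the same
preference order. Consider the following feasible pure assignments, in which
all unlisted agents receive nothing:
\begin{equation*}
\begin{array}{c|ccc}
 & \text{agents }a\text{ receiving }\phi(a) & e & e' \\ \hline
y^1 & U & b_1,\,r & b_1',\,r' \\
y^2 & V & b_1,\,g' & b_1',\,g
\end{array}
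\end{equation*}

\begin{claim}
The assignment $\sigma$ with $\sigma(y^1)=\sigma(y^2)=1/2$ is OE.
\end{claim}

\textbf{Proof of Claim 1.} Both $y^1$ and $y^2$ have total utility
$\lambda(U)+28$. Consider any maximizer of total utility over $Y$. Since $L$
is large, nobody obtains $-L$. Hence the institution serves a set
$F\in\mathcal{F}$, with each $a\in F$ receiving $\phi(a)$. Agent $b_1$
receives $e$, since otherwise she has nothing, and giving her a vacant seat
or the seat of another agent raises total utility. Likewise, $b_1'$ receives
$e'$. The two remaining seats yield at most $7+5$, so total utility is at
most $\lambda(F)+6+16+12$. By (\ref{gap}), $F=U$ or $F=V$. If $F=U$, then $g$
and $g'$ are at the institution, and the remaining seats must go to $r$ and
$r'$ as in $y^1$. If $F=V$, they must go to $g'$ and $g$ as in $y^2$. Thus,
$y^1$ and $y^2$ are the only maximizers.

If $\tau$ weakly dominates $\sigma$, no expected utility is lower under
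$\tau$. Therefore, $\Supp(\tau)\subseteq\{y^1,y^2\}$, and every expected
utility is unchanged. That of $r'$ then forces $\tau(y^1)=1/2$.
\textbf{Q.E.D.}\newline

Now let $\tau$ choose each of the following with probability $1/2$:
\begin{equation*}
\begin{array}{c|ccc}
 & \text{agents }a\text{ receiving }\phi(a) & e & e' \\ \hline
\bar y^1 & U & b_1,\,b_2 & r,\,r' \\
\bar y^2 & V & g,\,g' & b_1',\,b_2'
\end{array}
\end{equation*}
Each member of the two pairs receives her acceptable object with probability
$1/2$, as under $\epsilon(\sigma)$. Agent $r$ receives $e'$ in place of $e$,
and $g$ receives $e$ in place of $e'$. Both are strictly better off, and no
other marginal changes. Hence $\tau$ dominates $\epsilon(\sigma)$, and (iii)
fails.

\medskip
Finally, we show that (iv) implies (i) for an upper bound $D$. Suppose that
$D$ is not M$^\natural$-convex, and take $d,i,i',j$ from Lemma 3. We write
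$k[1]$ and $k[2]$ for the copies of slot $k$ at the two institutions. For
each slot $k$ and each institution $l$, introduce $d_k$ \textit{residents}.
They are $k$-agents who find only $k[l]$ acceptable, and they receive it in
all the assignments below. Add ordinary objects $e$ and $e'$ with $q_e=2$ and
$q_{e'}=3$. The remaining agents are shown in the following table, where
$g,h$ are $i$-agents, $g',h'$ are $i'$-agents, and $c$ is a $j$-agent. The
last two rows are the pairs of equals.
\begin{equation*}
\begin{array}{c|c|ccc}
\text{agent} & \text{preference} & y & \bar y^1 & \bar y^2 \\ \hline
g & e,\ i[1] & i[1] & e & i[1] \\
g' & e,\ i'[1] & i'[1] & e & i'[1] \\
h & i[2],\ e' & e' & i[2] & e' \\
h' & i'[2],\ e' & e' & i'[2] & e' \\
c & j[1],\ j[2] & j[2] & j[1] & j[2] \\
r & e',\ e & e & e' & e' \\
(b_1,b_2) & e & (e,\mathbf{0}) & (\mathbf{0},\mathbf{0}) & (e,e) \\
(b_1',b_2') & e' & (e',\mathbf{0}) & (e',e') & (\mathbf{0},\mathbf{0})
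\end{array}
\end{equation*}
By (\ref{local}), all three pure assignments are feasible.

To see that $y$ is efficient, consider a feasible pure assignment in which
nobody is worse off. The residents, $b_1$ and $b_1'$ keep their first
choices. Only one other seat of $e$ exists, so $g$ or $g'$ stays at
institution 1. By (\ref{local}), $c$ cannot enter institution 1, and she
stays at institution 2. By (\ref{local}) again, neither $h$ nor $h'$ can
enter institution 2, and both stay at $e'$. Then $e'$ is full, so $r$ stays
at $e$. Then $e$ is full, so $g$, $g'$, $b_2$ and $b_2'$ also stay where they
are. Thus, the assignment is $y$.

The equal lottery over $\bar y^1$ and $\bar y^2$ gives the two pairs their
marginals under $\epsilon(\sigma^y)$. Everybody else is at least as well off
as under $y$ in both realizations, and $r$ is strictly better off. Hence (iv)
fails. \textbf{Q.E.D.}\newline

In both constructions, the equals want only ordinary objects. Therefore, one
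cannot avoid the loss by shuffling only among agents who do not apply to the
constrained institutions.

\subsection{Serial dictatorship with arbitrary priority lists}

From now on, constraints are upper bounds. A \textbf{priority list} is an
ordering $\alpha=(\alpha_1,\dots,\alpha_{|A|})$ of $A$. \textbf{Serial
dictatorship} starts from the empty assignment. At step $s$, agent $\alpha_s$
picks her best bundle among those that can feasibly be added to the earlier
picks; $\mathbf{0}$ is always available. The outcome is efficient.

For $d\in D$, let
\begin{equation*}
B(d)=\{j\in E\mid d+\chi_j\notin D\}
\end{equation*}
be the set of slots that are \textbf{blocked} at $d$. If $d\leq d'$, then
$B(d)\subseteq B(d')$. We say that $D$ has \textbf{hidden slack} if
\begin{equation*}
d+\delta\chi_j\in\conv D\quad\text{for some }d\in D,\ j\in B(d)
\text{ and }\delta>0.
\end{equation*}

A \textbf{quota system} is a constraint of the form
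\begin{equation*}
D=\Big\{d\in\mathbb{Z}_+^E\ \Big|\ \sum_{i\in S}d_i\leq q_S
\text{ for all }S\in\mathcal{S}\Big\},
\end{equation*}
where $\mathcal{S}$ is any family of sets covering $E$ and each $q_S$ is a
nonnegative integer. A blocked slot belongs to a quota that is exactly
filled, so a quota system has no hidden slack.

\begin{theorem}
For any upper bound $D$, the following are equivalent.

\begin{description}
\item[(i)] $D$ has no hidden slack.

\item[(ii)] In every $D$-market and for every priority list, the serial
dictatorship outcome $y$ is such that $\epsilon(\sigma^y)$ is OE.

\item[(iii)] The same holds in every $D$-market with one institution and one
ordinary object.
\end{description}
\end{theorem}

\textbf{Proof.} Clearly, (ii) implies (iii).

First, we show that (i) implies (ii). The convex hull of a product is the
product of the convex hulls. Hence the constraint $\hat D$ of a $D$-market is
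an upper bound without hidden slack, and we simply denote it by $D$.

\begin{claim}
For every $d\in D$, there is $p\geq0$ such that $p\cdot z\leq p\cdot d$ for
all $z\in D$, and $p_j>0$ if and only if $j\in B(d)$.
\end{claim}

\textbf{Proof of Claim 2.} Let $j\in B(d)$. The polytope $\conv D$ is defined
by finitely many inequalities, and it contains $d$ but no $d+\delta\chi_j$
with $\delta>0$. Therefore, one of the inequalities has the form
$v\cdot z\leq v\cdot d$ with $v_j>0$. Let $v^+$ be the positive part of $v$.
Given $z\in D$, obtain $z'\in D$ by setting to zero the coordinates in which
$v$ is negative. Then
\begin{equation*}
v^+\cdot z=v\cdot z'\leq v\cdot d\leq v^+\cdot d.
\end{equation*}
Let $p$ be the sum of these vectors $v^+$ over $j\in B(d)$. It is positive on
$B(d)$, and $d$ maximizes $p\cdot z$ over $D$. If $i\notin B(d)$, then
$d+\chi_i\in D$, and thus $p_i=0$. \textbf{Q.E.D.}\newline

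Let $d^s$ be the distribution after $s$ steps of serial dictatorship, and let
$p^s$ be the vector that Claim 2 gives for $d^s$. Since $d^s\leq d(y)$ and
$p^s\geq0$, the vector $d(y)$ also maximizes $p^s\cdot z$ over $D$. Hence,
for every $\eta>0$, it maximizes $p\cdot z$ over $\conv D$, where
\begin{equation*}
p=\sum_{s=0}^{|A|-1}\eta^sp^s.
\end{equation*}
We call $p_{(t(a),x)}$ the price of $x$ for $a$, and let the price of
$\mathbf{0}$ be zero.

Let $a=\alpha_{s+1}$ and $x\succ_ay_a$. Then $x\neq\mathbf{0}$, and
$j=(t(a),x)$ is blocked at $d^s$. Its price is at least $\eta^sp_j^s>0$. If
$y_a\neq\mathbf{0}$, its slot is blocked at none of $d^0,\dots,d^s$, so its
price is $O(\eta^{s+1})$. Thus, for small $\eta$, every bundle that an agent
prefers to her own is strictly more expensive than her own.

Suppose that a fractional assignment $Q$ dominates $P^{\sigma^y}$. Each $Q_a$
is concentrated on bundles at least as good as $y_a$, and some $Q_a$ puts
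positive probability on a better one. Therefore,
$p\cdot d(Q)>p\cdot d(y)$, and $d(Q)\notin\conv D$. By Lemma 1,
$\epsilon(\sigma^y)$ is OE.

\medskip
Second, we show that (iii) implies (i). Suppose that $j\in B(d)$ and that a
random vector $z\in D$ has mean $d+\delta\chi_j$ with $\delta>0$. Let
$M=\max_{u\in D}|u|\geq1$. Add an ordinary object $e$ with capacity
$M(|E|+1)$, and consider the following groups:
\begin{equation*}
\begin{array}{c|c|c|c}
\text{group} & \text{members} & \text{size} & \text{preference} \\ \hline
H_i\ (i\in E) & i\text{-agents} & M+d_i & e,\ i \\
H_0 & \text{any one type} & 2M & e \\
H^\ast & j\text{-agents} & M & j
\end{array}
\end{equation*}
The priority list begins with $M$ members of each $H_i$ and $M$ members of
$H_0$, who exhaust $e$. The other $d_i$ members of each $H_i$ come next, and
they receive $i$ because $d\in D$. Everybody else comes last and receives
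nothing, because $e$ is full and $j\in B(d)$. Let $y$ be this outcome.

We construct an assignment $\tau$. Draw $z$. Independently, with probability
$\delta/(d_j+\delta)$, give $j$ to $z_j$ members of $H^\ast$ and let
$\tilde z=z-z_j\chi_j$. Otherwise, give nothing to $H^\ast$ and let
$\tilde z=z$. The mean of $\tilde z$ is $d$. In each $H_i$, give $i$ to
$\tilde z_i$ members and $e$ to the other $M+d_i-\tilde z_i$. In $H_0$, give
$e$ to $M+|\tilde z|-|d|$ members. This number lies between $0$ and $2M$.
Recipients are chosen uniformly within groups.

In every realization, the distribution at the institution is $z\in D$, and
exactly $M(|E|+1)$ agents receive $e$. The members of $H_0$ and of each $H_i$
have the same marginals as under $\epsilon(\sigma^y)$. Each member of
$H^\ast$ receives $j$ with probability $\delta/M>0$. Hence $\tau$ dominates
$\epsilon(\sigma^y)$, and (iii) fails. \textbf{Q.E.D.}

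\begin{corollary}
Under a quota system, the ETE reassignment of every serial dictatorship
outcome is OE. In particular, this holds under simple capacities if no bundle
contains two or more copies of one object.
\end{corollary}

For the second statement, note that the capacity of an object is then a quota
on the set of bundles containing it. Thus, consecutive equals is unnecessary
in course allocation, whatever the complementarities among courses. It is
also unnecessary under unit demand with overlapping regional or
type-specific caps.

By Theorems 1 and 2, an M$^\natural$-convex upper bound has no hidden slack.
The next example shows that the converse fails, and that Theorem 2 covers
more than quota systems.

\subsubsection*{Example 2}

First, consider two courses with one seat each and the bundles $(1,0)$,
$(0,1)$ and $(1,1)$. This is a quota system. Its maximal distributions are
$u=(1,1,0)$ and $v=(0,0,1)$, which violate the exchange property at $i=1$.
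Hence every serial dictatorship outcome is safe in every $D$-market, but some
efficient pure assignment is not.

Second, with four slots, let
\begin{equation*}
D=\big(\{0,1\}^4\cup(\{0,1,2\}^2\times\{0\}^2)\big)\setminus\{\mathbf{1}\},
\qquad\mathbf{1}=(1,1,1,1).
\end{equation*}
The set $D\cup\{\mathbf{1}\}$ is the quota system given by $d_l\leq1$ and
$d_k+d_l\leq2$ for $k\in\{1,2\}$ and $l\in\{3,4\}$. Hidden slack could
therefore arise only at $d=\mathbf{1}-\chi_j$ in direction $j$. However,
\begin{equation*}
z_1+z_2+2z_3+z_4\leq4\quad\text{and}\quad z_1+z_2+z_3+2z_4\leq4
\end{equation*}
hold on $D$, and one of them binds at each such $d$. Thus, $D$ has no hidden
slack. It is not a quota system, because a quota that admits $(2,2,0,0)$ and
all the other $0$--$1$ vectors also admits $\mathbf{1}$.

\subsubsection*{Example 3}

Okumura (2025) considers a school with $200$ seats, scholarships of $4{,}000$
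and $2{,}000$ dollars, and a budget of $100{,}000$ dollars. With $24$ large
scholarships and one small one, another large scholarship does not fit.
However, $(25,0)$ and $(24,2)$ are feasible, and their average is $(24.5,1)$.
This constraint has hidden slack.\newline

For a single budget, the boundaries in Theorems 1 and 2 coincide.

\begin{corollary}
Let $D=\{d\in\mathbb{Z}_+^E\mid w\cdot d\leq\beta\}$, where all $w_i>0$ and
$\beta\geq0$. Then $D$ has no hidden slack if and only if it is
M$^\natural$-convex.
\end{corollary}

\textbf{Proof.} One direction was noted above. If $D$ is not
M$^\natural$-convex, take $d,i,i',j$ from Lemma 3, labeled so that
$w_i\leq w_{i'}$. Then $d+2\chi_i$ and $d+\chi_j$ belong to $D$, and their
average is $d+\chi_i+\chi_j/2$. Since $j$ is blocked at $d+\chi_i\in D$,
there is hidden slack. \textbf{Q.E.D.}

\subsection{Priority lists for arbitrary upper bounds}

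We now fix the agents, their groups and the priority list $\alpha$. Two
groups \textbf{interleave} in $\alpha$ if each has at least two members and
neither is listed entirely before the other. No two groups interleave exactly
when the list satisfies consecutive equals after the singleton groups are
deleted.

\begin{theorem}
Fix $A$, its partition into groups, and a priority list $\alpha$. The
following are equivalent.

\begin{description}
\item[(i)] No two groups interleave in $\alpha$.

\item[(ii)] For all bundles, types, preferences and upper bounds satisfying
Assumptions 1 and 2, the outcome $y$ of serial dictatorship with $\alpha$ is
such that $\epsilon(\sigma^y)$ is OE.

\item[(iii)] The same holds in all problems with two objects, simple
capacities, and bundles of at most two units.
\end{description}
\end{theorem}

\textbf{Proof.} Clearly, (ii) implies (iii).

First, we show that (iii) implies (i). Suppose that $A_1$ and $A_2$
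interleave, and that the first member of $A_1$ precedes the first member of
$A_2$. Let $k$ members of $A_1$ precede the first member of $A_2$. Then
$1\leq k<|A_1|$. Use the capacities and preferences of Example 1, and let all
other agents rank $\mathbf{0}$ first. Serial dictatorship produces the
assignment $y$ of that example, so (iii) fails.

Second, we show that (i) implies (ii). Let $\tau$ weakly dominate
$\epsilon(\sigma^y)$. Let $Y^\ast\subseteq Y$ consist of the pure assignments
obtained from $\Supp(\tau)$ by permutations within groups.

\begin{claim}
Let $y'\in Y$ agree with $y$ on $\alpha_1,\dots,\alpha_s$, and let
$a=\alpha_{s+1}\in A_n$. Then $y_a\succsim_ay_b'$ for every
$b\in A_n\setminus\{\alpha_1,\dots,\alpha_s\}$. If, moreover, $y'\in Y^\ast$
and $A_n=\{a\}$, then $y_a'=y_a$.
\end{claim}

\textbf{Proof of Claim 3.} The constraint is an upper bound, and $a$ and $b$
have the same type. Hence $y_b'$ was available to $a$ at her turn, which
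gives the first statement. If $A_n=\{a\}$, then $a$ receives $y_a$ with
certainty under $\epsilon(\sigma^y)$. Weak dominance then gives
$y_a'\succsim_ay_a$ for all $y'\in Y^\ast$. \textbf{Q.E.D.}\newline

Taking $y'=y$, we see that later members of a group pick weakly worse
bundles. A \textit{run} is a maximal set of members of one non-singleton
group who pick the same bundle. By (i), any agent who lies between two
members of a run either belongs to it or forms a singleton group.

We say that $y'$ \textit{matches $s$ picks} if, after a permutation within
groups, it agrees with $y$ on $\alpha_1,\dots,\alpha_s$. We move along the
list and show that all elements of $\Supp(\tau)$ match $|A|$ picks. Suppose
that they all match $s$ picks, where $\alpha_{s+1}$ forms a singleton group
or is the first member of a run. This holds for $s=0$. In the singleton case,
they all match $s+1$ picks by Claim 3.

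Otherwise, let the run be $R\subseteq A_n$, and let its bundle be $x$. Let
$c(y')$ be the number of members of $A_n$ who receive $x$ in $y'$. The
members of $A_n$ before $R$ pick bundles better than $x$. By Claim 3, every
$y'\in\Supp(\tau)$ gives bundles better than $x$ to exactly this many members
of $A_n$. Summing the dominance inequalities for the upper contour set of $x$
over $A_n$, we obtain
\begin{equation}
\sum_{y'}\tau(y')\,c(y')\geq|R|.  \label{count}
\end{equation}

Take $y'\in\Supp(\tau)$ with $c(y')\geq|R|$. After a permutation within
groups, it agrees with $y$ on $\alpha_1,\dots,\alpha_s$ and on $R$. Applying
Claim 3 to the intervening singletons in order, we see that it agrees with
$y$ up to the last member of $R$. If $A_n$ has no later member, then
$c(y')=|R|$. Otherwise, let $a$ be its next member. By (i), only singletons
lie between $R$ and $a$, so $y'$ agrees with $y$ on all agents before $a$. By
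Claim 3, the remaining members of $A_n$ receive bundles no better than $y_a$,
which is worse than $x$. Again, $c(y')=|R|$.

Thus, $c(y')\leq|R|$ throughout $\Supp(\tau)$, and (\ref{count}) forces
equality throughout. By the preceding paragraph, all elements of
$\Supp(\tau)$ match the picks up to the last member of $R$. The next agent,
if any, forms a singleton group or starts a run, so the induction continues.

We conclude that every element of $\Supp(\tau)$ is a permutation of $y$
within groups. The marginals of $\tau$ and of $\epsilon(\sigma^y)$ therefore
have the same sum over each group. Together with weak dominance, this gives
$P^\tau=P^{\epsilon(\sigma^y)}$. Hence $\epsilon(\sigma^y)$ is OE.
\textbf{Q.E.D.}

\section{Fairness and computational implications}

Without hidden slack, we are free to choose the list for the sake of fairness
across groups. Give the $k$th member of $A_n$ the label $(k-1)/|A_n|$. A
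\textbf{proportional list} orders the agents by increasing label, with ties
broken arbitrarily.

\begin{corollary}
Suppose that the constraint is an upper bound without hidden slack. Let $y$
be the outcome of serial dictatorship with a proportional list, and let
$P=P^{\epsilon(\sigma^y)}$. Then $\epsilon(\sigma^y)$ satisfies OE and ETE.
Moreover, if $a\in A_n$ and $b\in A_m$ have the same type, then
\begin{equation*}
P_b(Z)\leq P_a(Z)+\frac{1}{|A_m|}
\end{equation*}
for every upper contour set $Z$ of $a$.
\end{corollary}

\textbf{Proof.} OE follows from Theorem 2, and ETE from (\ref{avg}). The
inequality is trivial if all members of $A_n$ pick bundles in $Z$. Otherwise,
let the $(k+1)$th member be the first who does not. Then
$P_a(Z)\geq k/|A_n|$. From her turn on, every bundle in $Z$ is blocked for
her type. Hence the members of $A_m$ who pick bundles in $Z$ have labels at
most $k/|A_n|$. There are at most $k|A_m|/|A_n|+1$ of them, and (\ref{avg})
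gives the inequality. \textbf{Q.E.D.}\newline

This lottery can be drawn with at most $|A||X|$ feasibility checks. The bound
cannot be lowered for reassignments of efficient pure assignments. Indeed, if
everybody wants a single seat, the group $A_m$ that receives it is envied by
exactly $1/|A_m|$. With hidden slack, even a free choice of the pure
assignment may not reduce envy at all.

\subsubsection*{Example 4}

There is one type. A facility can provide $x$ to at most $n\geq2$ agents or
$x'$ to at most $n$ agents, but it cannot provide both. There are two groups
of size $n$, with preferences $A_1:x,x'$ and $A_2:x',x$. By symmetry, it
suffices to consider a pure assignment $y$ that gives $x$ to $k$ members of
$A_1$ and $l$ members of $A_2$, where $k+l\leq n$. Consider the lottery that
gives $x$ to all of $A_1$ with probability $k/n$, and $x'$ to all of $A_2$
otherwise. It dominates $\epsilon(\sigma^y)$ unless $k=n$. Thus, whenever
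$\epsilon(\sigma^y)$ is OE, one group is served with certainty and the other
is never served, however large $n$ is.\newline

A designer facing hidden slack might hope to use a list of her choice and
check the outcome afterwards. This is already intractable one agent away from
the setting of Corollary 1. Here, each preference is given as an explicit
list of acceptable bundles.

\begin{proposition}
Under simple capacities, it is coNP-complete to decide whether the ETE
reassignment of the serial dictatorship outcome for a given priority list is
OE. This holds even if every group has at most two members, every agent has
one acceptable bundle, and these bundles contain no repeated object except
that one agent demands two copies of one object.
\end{proposition}

\textbf{Proof.} Serial dictatorship assigns nothing worse than $\mathbf{0}$,
so a dominating assignment uses only acceptable bundles and $\mathbf{0}$. By
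Carath\'{e}odory's theorem, its support can be taken to have polynomial size.
Given a support, the existence of dominating probabilities is decided by a
linear program. Hence the problem is in coNP.

For hardness, we use positive one-in-three satisfiability, which is
NP-complete (Schaefer, 1978). An instance consists of variables and clauses,
each clause being a set of three variables. The question is whether there are
values $w_v\in\{0,1\}$ with $\sum_{v\in C}w_v=1$ for every clause $C$.

Introduce an index $0$, and two indices $v$ and $v'$ for each variable $v$.
Let $\mathcal{S}$ consist of $\{0,v,v'\}$ for each variable and
$\{0\}\cup C$ for each clause. For each $S\in\mathcal{S}$, there is an object
$o_S$ with capacity $|S|$. There is also an object $o^\ast$ with capacity
two. For each index $i$, a pair of equals demands the bundle $x_i$ with one
copy of each $o_S$ such that $i\in S$. The bundle $x_0$ additionally contains
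one copy of $o^\ast$. One further agent $c$ demands two copies of $o^\ast$.

The list begins with one member of each pair. These agents receive their
bundles, exhaust every $o_S$, and leave one copy of $o^\ast$. Everybody else
receives nothing. Thus, under $\epsilon(\sigma^y)$, each member of pair $i$
receives $x_i$ with probability $1/2$, and $c$ receives nothing.

Suppose that $\tau$ dominates $\epsilon(\sigma^y)$. Let $z_i\in\{0,1,2\}$ be
the random number of members of pair $i$ who receive $x_i$. Its mean is at
least one, whereas $\sum_{i\in S}z_i\leq|S|$ always holds. Every index
belongs to some $S$. Therefore, each $z_i$ has mean one, and
\begin{equation}
\sum_{i\in S}z_i=|S|\quad\text{for all }S\in\mathcal{S}  \label{tight}
\end{equation}
in every realization. The marginals of the pairs are unchanged, so $c$ is
served in some realization. There, $z_0=0$. By (\ref{tight}),
$z_v+z_{v'}=3$ for every variable and $\sum_{v\in C}z_v=4$ for every clause.
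Hence $w_v=z_v-1$ is a solution.

Conversely, given a solution $w$, let $z_0=0$, $z_v=1+w_v$ and
$z_{v'}=2-w_v$. Both $(z_i)$ and $(2-z_i)$ satisfy (\ref{tight}). With
probability $1/2$, serve $c$ and $z_i$ members of each pair $i$. Otherwise,
serve only the other $2-z_i$ members of each pair. This assignment is
feasible and dominates $\epsilon(\sigma^y)$. \textbf{Q.E.D.}

\section{Concluding Remarks}

Our results divide upper bounds into three classes. If the constraint is
M$^\natural$-convex, a designer can choose any OE assignment and impose ETE
afterwards. If it is not M$^\natural$-convex but has no hidden slack, she can
still use any serial dictatorship, although other efficient assignments are
unsafe in some markets. If it has hidden slack, even serial dictatorship is
unsafe in some markets. The only lists that protect her against all upper
bounds and preferences are those without interleaved groups.

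The necessity statements concern the existence of a market in which OE is
lost. They do not say that it is lost in every market with the given
constraint. By Proposition 1, there is no polynomial-time test for an
individual market unless $\mathrm{P}=\mathrm{NP}$. Our characterization for
pure assignments uses an upper bound and two institutions, and we have not
determined the corresponding class for a single institution or for
constraints with lower bounds. Finally, we have taken preferences as given,
and make no claim about incentives.

\section*{References}

\begin{description}
\item Balbuzanov, I. 2022. Constrained random matching. Journal of Economic
Theory 203, 105472.

\item Baldwin, E., Klemperer, P. 2019. Understanding preferences:
``Demand types'', and the existence of equilibrium with indivisibilities.
Econometrica 87(3), 867--932.

\item Bogomolnaia, A., Moulin, H. 2001. A new solution to the random
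assignment problem. Journal of Economic Theory 100, 295--328.

\item Budish, E., Che, Y.-K., Kojima, F., Milgrom, P. 2013. Designing random
allocation mechanisms: Theory and applications. American Economic Review
103(2), 585--623.

\item Chakraborty, M., Igarashi, A., Suksompong, W., Zick, Y. 2021. Weighted
envy-freeness in indivisible item allocation. ACM Transactions on Economics
and Computation 9(3).

\item Danilov, V., Koshevoy, G., Murota, K. 2001. Discrete convexity and
equilibria in economies with indivisible goods and money. Mathematical Social
Sciences 41, 251--273.

\item Fujishige, S. 2005. Submodular Functions and Optimization (2nd ed.).
Elsevier.

\item Fujishige, S., Sano, Y., Zhan, P. 2018. The random assignment problem
with submodular constraints on goods. ACM Transactions on Economics and
Computation 6(1).

\item Imamura, K., Kawase, Y. 2024. Efficient matching under general
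constraints. Games and Economic Behavior 145, 197--207.

\item Imamura, K., Kawase, Y. 2025. Efficient and strategy-proof mechanism
under general constraints. Theoretical Economics 20, 481--509.

\item Kamada, Y., Kojima, F. 2024. Fair matching under constraints: Theory
and applications. Review of Economic Studies 91(2), 1162--1199.

\item Murota, K. 2003. Discrete Convex Analysis. SIAM.

\item Nguyen, T., Peivandi, A., Vohra, R. 2016. Assignment problems with
complementarities. Journal of Economic Theory 165, 209--241.

\item Nguyen, T., Teytelboym, A., Vardi, S. 2025. Efficiency, envy, and
incentives in combinatorial assignment. arXiv:2509.13198.

\item Okumura, Y. 2025. Equal treatment of equals and efficiency in
probabilistic assignments. arXiv:2508.14522.

\item Okumura, Y. 2026. A simple method for school choice lotteries.
arXiv:2605.06721.

\item Schaefer, T.J. 1978. The complexity of satisfiability problems.
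Proceedings of the 10th Annual ACM Symposium on Theory of Computing,
216--226.
\end{description}

\end{document}
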